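# Sharp Complexity Exponents for Adversarial Fair Self-supervised Contrastive Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of training an encoder with a global contrastive loss against a discriminator of a sensitive attribute. Qi, Hu, Lin and Yang showed that $O((n+\lambda^{-3})\epsilon^{-4})$ samples give an $\epsilon$-stationary point, where $n$ is the data size and $\lambda$ is the one-point strong concavity constant of the discriminator. Their hidden constant is exponential in the inverse temperature $1/\tau$. We ask: *which dependence on $\tau$ and $\lambda$ does the problem really require?* For large $n$ and small $\epsilon$, we show that the contrastive term costs $e^{\omega/\tau}\epsilon^{-3}$ encoder evaluations, up to powers of $\tau$. Here $\omega\in[1/4,1]$ is an explicit four-piece function of $\tau\log m$, and $m$ is the number of augmentations. The adversarial term costs $\lambda^{-5/2}\epsilon^{-3}$ samples, up to a logarithm. One algorithm attains both rates, and we prove matching lower bounds for randomized algorithms.

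## 1 Introduction

Contrastive learning trains an encoder without labels by pulling two views of an image together and pushing other images away. The resulting features can encode sensitive attributes. To suppress this, Qi et al. [1] let the encoder $w$ play against a discriminator $y$:

$$\min_w\ \Phi(w):=h(w)+\max_y\phi(w,y).\tag{1}$$

Here $h$ is the global contrastive loss (GCL) and $\phi$ is the weighted log-likelihood of the discriminator. With batch sizes $B$ and $B_a$ for the two terms, their algorithm SoFCLR achieves $\mathbb E\|\nabla\Phi\|^2\le\epsilon^2$ in

$$O\Big(\max\Big\{\frac1{\min\{B,B_a\}},\frac n{B^2},\frac1{\lambda^3B_a}\Big\}\epsilon^{-4}\Big)$$

iterations. For unit-norm embeddings, the worst-case constants in their formal theorem contribute a factor as large as $e^{12/\tau}$.

This leaves a basic question: *what is the true complexity of (1)?* Two obstacles stand in the way. (i) A rare view can carry much of the softmax weight of many anchors, and generic compositional analyses pay for this with the full range of the exponential. (ii) One-point strong concavity gives a Polyak–Łojasiewicz (PL) constant of order only $\lambda^2$, so PL theory loses too much. Our contributions are the following.

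1. We prove a dimension-free bound on the weight that one view can receive. It yields an unbiased estimator in which anchors share negatives, with leading cost $\tau^{-1}e^{\omega/\tau}\epsilon^{-3}$. For $m\le e^{1/(8\tau)}$, the exponential factor is $m\,e^{1/(4\tau)}$.
2. We reduce the leading adversarial cost from $\lambda^{-3}\epsilon^{-4}$ to $\tilde O(\lambda^{-5/2}\epsilon^{-3})$.
3. We show that the function $\omega$, the power $5/2$ and the rate $\epsilon^{-3}$ are all optimal under our assumptions.

**Table 1.** Leading costs for large $n$ and small $\epsilon$, omitting logarithms and powers of $\tau$. As in [1], the smoothness of $\Phi$ is treated as independent of $\lambda$.

| Method | Contrastive term | Adversarial term |
|---|---|---|
| SoFCLR [1] | $n\,e^{O(1/\tau)}\epsilon^{-4}$ | $\lambda^{-3}\epsilon^{-4}$ |
| EMC² [8] | $\mathrm{poly}(n)\,e^{O(1/\tau)}\epsilon^{-4}$ | not treated |
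| MSVR [4] | $n\,e^{O(1/\tau)}\epsilon^{-3}$ | not treated |
| Multilevel Monte Carlo [5] | $e^{O(1/\tau)}\epsilon^{-3}$ | not treated |
| **Upper bound (Theorem 1)** | $e^{\omega/\tau}\epsilon^{-3}$ | $\lambda^{-5/2}\epsilon^{-3}$ |
| **Lower bounds (Theorems 2, 3)** | $e^{\omega/\tau}\epsilon^{-3}$ | $\lambda^{-5/2}\epsilon^{-3}$ |

## 2 Related Work

**Global Contrastive and Compositional Optimization.** SogCLR [2] and SOX [3] track one normalizer per image. MSVR [4] adds variance reduction and obtains $O(n\epsilon^{-3})$. Multilevel Monte Carlo removes $n$ and, with variance reduction, reaches $\epsilon^{-3}$ [5]; see also [6]. These general results use worst-case constants of the inner and outer functions. For the GCL, the product of the two Lipschitz constants is already of order $e^{2/\tau}$. Negative caching [7] and EMC² [8] instead sample approximately from the softmax. We adopt their view of the gradient as a softmax expectation.

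**Non-convex Minimax Optimization.** For a strongly concave dual with condition number $\kappa$, Zhang, Wu and Yang [9] prove a tight lower bound of order $\kappa^{3/2}\epsilon^{-3}$. Rates of order $\epsilon^{-3}$ are also known under PL conditions [10, 11]. One-point strong concavity implies PL with condition number of order $\lambda^{-2}$ [12]. Hence even a $\kappa^{3/2}$ bound for PL problems would give only $\lambda^{-3}$ here.

**Techniques We Borrow.** Rejection sampling is classical. Our recursive estimators are those of SARAH, SPIDER and STORM [13, 14, 15]. Estimating a gradient difference at a random intermediate distribution follows [16]. The lower bounds adapt the chain and squashing map of [17], the gated Bernoulli oracle of [18], the splitting of a direction among components in [14], and quadratic lifting as in [9]. The term "hubness" comes from nearest-neighbor search [19], where Stone's lemma [20] gives a bound that is exponential in the dimension.

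## 3 Preliminaries

**Notations.** There are $n\ge2$ images and a distribution $\mathcal P$ of augmentations. If $\mathcal P$ is uniform on a finite set, $m$ is the size of that set; otherwise $m=\infty$. A *view* is a pair $v=(i,\mathcal A)$, and $E_w(v)$ is its embedding. A *random view* has $i$ uniform and $\mathcal A\sim\mathcal P$. We take $0<\tau\le1$ and write $\beta=1/\tau$.

The score of a pair $\zeta=(v,v')$ is $s_w(\zeta)=E_w(v)^\top E_w(v')$. A positive pair $\zeta^+$ consists of two independent views of a uniform image. Let $\nu_i$ be the law of $((i,\mathcal A),(j,\mathcal A'))$, with $j\ne i$ uniform and $\mathcal A,\mathcal A'$ independent. Up to an additive constant, the GCL of [1] is

$$h(w)=-\mathbb E\,s_w(\zeta^+)+\frac\tau n\sum_{i=1}^n\log Z_i,\qquad Z_i=\epsilon_0+g_i,\qquad g_i=\mathbb E_{\nu_i}e^{\beta s_w},$$

where $\epsilon_0\in[0,1]$ is fixed.

A *forward call* evaluates one embedding, and a *backward call* evaluates one vector–Jacobian product. An *adversarial sample* draws a fresh $\xi$ and returns a stochastic gradient $\nabla\phi(\cdot;\xi)$ at two previously chosen points.

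## 4 The Temperature Exponent and Justification

Define

$$\omega(\mu)=\begin{cases}1/4+\mu,&0\le\mu\le1/8,\\ \sqrt{2\mu}-\mu,&1/8\le\mu\le1/2,\\ \mu,&1/2\le\mu\le1,\\ 1,&\mu\ge1,\end{cases}\qquad \Gamma_m=\max\Big\{e^{\beta\omega(\tau\log m)},\ \frac{\beta e^{2\beta}}n\Big\}.$$

The function $\omega$ is continuous and nondecreasing, and $m\le\Gamma_m$ whenever $m\le e^\beta$.

**Definition 1 (Hubness).** For an embedding map $E$ with normalizers $g_i$, the hubness of a vector $u$ is

$$\mathsf H(u)=\frac1n\sum_{i=1}^n\frac{\mathbb E_{\mathcal A}\exp(\beta E(i,\mathcal A)^\top u)}{g_i}.$$

This is the average softmax weight of a negative embedded at $u$. A single term can be as large as $e^{2\beta}$. The average is much smaller, because anchors that favor the same negative are also negatives for each other.

**Proposition 1.** *Let $E$ take values in the unit ball of any Euclidean space. Then $\mathsf H(u)\le4\Gamma_m$ for all $\|u\|\le1$, and $e^\beta\mathsf H(0)\le4\Gamma_\infty$.*

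**Remark:** The first two pieces of $\omega$ come from hubs. The third is the cost of embedding every view of an anchor, and the fourth is the cost of plain rejection sampling. The proof is in Appendix A.

## 5 Stochastic Algorithm and Analysis

### 5.1 Algorithm Design

Fix $w$ and $\bar w$. For $\theta\in[0,1]$, put

$$s_\theta=(1-\theta)s_w+\theta s_{\bar w},\qquad q_\theta=(1-\theta)\nabla s_w+\theta\nabla s_{\bar w}.$$

Add a dummy pair $\bot$ on which both vanish. Let $\pi_{i,\theta}$ be the probability law proportional to $e^{\beta s_\theta}\nu_i+\epsilon_0\delta_\bot$.

Draw $i$ uniformly, a positive pair $\zeta^+$, and independent $\zeta,\zeta'\sim\pi_{i,\theta}$. Define

$$Y_G=q_1(\zeta)-q_1(\zeta^+),$$

$$Y_D=(q_1-q_0)(\zeta)-(q_1-q_0)(\zeta^+)+\beta\big[(s_1-s_0)(\zeta)-(s_1-s_0)(\zeta')\big]q_\theta(\zeta).$$

We use $\theta=1$ for $Y_G$ and a uniform $\theta\in[0,1]$ for $Y_D$. The estimators $\hat G(\bar w)$ and $\hat D(w,\bar w)$ average $B$ copies of $Y_G$ and $Y_D$, with independent *labels* $(i,\theta,\zeta^+)$.

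We sample from $\pi_{i,\theta}$ by repeated *trials*. A trial on a candidate view $v$ rejects if $v$ belongs to image $i$. Otherwise it draws $\mathcal A\sim\mathcal P$ and forms $\zeta=((i,\mathcal A),v)$. It returns $\zeta$ with probability $\frac12e^{\beta(s_\theta(\zeta)-1)}$, returns $\bot$ with probability $\frac12\epsilon_0e^{-\beta}$, and otherwise rejects. Candidates are supplied in one of two ways.

- **Streaming.** Every trial uses a fresh random view.
- **Pooled, for $m\le e^\beta$.** For each estimator, embed all views of the $B$ anchors. Also embed two independent pools of $M=\lceil640\Gamma_mB+8\beta e^{2\beta}\rceil$ random views, one for $\zeta$ and one for $\zeta'$. Each anchor scans each pool in its own random order. If the pool is exhausted, it continues with fresh views.

In the algorithm, $\hat\nabla_b\phi$ is an average over $b$ fresh samples, shared within a line. Superscripts denote the $w$ and $y$ components, and $z_{t,k}=(w_t,y_{t,k})$.

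**Algorithm 1.** Start from $w_0$, $y_{0,0}=y_0$, and estimates $\mathbf c_0$ of $\nabla h(w_0)$ and $\mathbf f_{0,0}$ of $\nabla\phi(z_{0,0})$. For $t=0,\dots,T-1$:

1. For $k=0,\dots,K-1$, set $y_{t,k+1}=y_{t,k}+\mathbf f^y_{t,k}/(2\ell)$ and
 $\mathbf f_{t,k+1}=\mathbf f_{t,k}+\hat\nabla_{B_a}\phi(z_{t,k+1})-\hat\nabla_{B_a}\phi(z_{t,k})$.
2. Set $d_t=\mathbf c_t+\mathbf f^w_{t,K}$, $\ w_{t+1}=w_t-\eta d_t$ and $y_{t+1,0}=y_{t,K}$.
3. Set $\mathbf f_{t+1,0}=\hat\nabla_{KB_a}\phi(z_{t+1,0})+(1-\gamma')\big(\mathbf f_{t,K}-\hat\nabla_{KB_a}\phi(z_{t,K})\big)$.
4. Set $\mathbf c_{t+1}=(1-\gamma)\big(\mathbf c_t+\hat D(w_t,w_{t+1})\big)+\gamma\hat G(w_{t+1})$, using independent estimators.

Return $\hat w$ chosen uniformly from $w_0,\dots,w_{T-1}$.

### 5.2 Convergence Analysis

Let $r(w,y)$ be the distance from $y$ to $\arg\max\phi(w,\cdot)$, which is assumed nonempty.

**Assumption 1.**

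- (a) $\Phi$ is $L$-smooth.
- (b) For every view $v$, $\|E_w(v)\|\le1$, and $w\mapsto E_w(v)$ is $G$-Lipschitz with an $L_E$-Lipschitz Jacobian.
- (c) $\nabla\phi(z;\xi)$ is unbiased with variance at most $\sigma^2$, and $\mathbb E\|\nabla\phi(z;\xi)-\nabla\phi(z';\xi)\|^2\le\ell^2\|z-z'\|^2$.
- (d) $\Phi(w_0)-\inf\Phi\le\Delta$ and $\ell\,r(w_0,y_0)^2\le\Delta$.
- (e) For all $w,y$, a maximizer $y^*$ nearest to $y$ satisfies $(y^*-y)^\top\nabla_y\phi(w,y)\ge\lambda\|y-y^*\|^2$, where $0<\lambda\le\ell$.

**Remark:** These are the conditions of the main text of [1] for normalized embeddings. Sample-wise smoothness of the adversarial loss is relaxed to the mean-square form (c). The second half of (d) replaces the dual warm start in their proof, and (e) has the sign used in their appendix. That appendix also allows smoothness of the expected losses alone. We do not treat this variant, in which $\epsilon^{-4}$ is unavoidable [18].

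**Theorem 1.** *Let Assumption 1 hold and $\epsilon\le1$. Treat $G,L_E,\ell,\sigma,\Delta$ as constants and let $p\asymp L+1/\tau$. With suitable parameters, Algorithm 1 satisfies $\mathbb E\|\nabla\Phi(\hat w)\|^2\le\epsilon^2$ at the following costs.*

*(i) The contrastive term uses $N=O(\tau^{-1}\epsilon^{-3}+p\epsilon^{-2})$ backward calls. With streaming, it uses $O(\Gamma_\infty N)$ forward calls in expectation. With pooling, the expected number of forward calls is*

$$O\big(\tau^{-1}\Gamma_m\,\epsilon^{-3}+p\,\tau^{-1}e^{2/\tau}\epsilon^{-2}\big).$$

*(ii) Up to a factor $\log(2+1/\lambda)$, the number of adversarial samples is*

$$O\big((\sqrt p\,\lambda^{-5/2}+p\lambda^{-2})\,\epsilon^{-3}+\lambda^{-3}\epsilon^{-2}\big).$$

**Remark:** Since $\Gamma_m=\Gamma_\infty$ for $m\ge e^\beta$, the leading factor $\Gamma_m$ is attained for every $\mathcal P$. No bound grows with $n$. Unlike in SoFCLR, our batches grow like $1/\epsilon$. With streaming, however, their terms are independent and can be accumulated one at a time, so only $O(1)$ views are in memory. Pooling stores $O(M)$ embeddings. It saves encoder evaluations but not inner products. The parameters and proof are in Appendix B.

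## 6 Lower Bounds

An algorithm *solves* a class if $\mathbb E\|\nabla\Phi(\hat w)\|^2\le\epsilon^2$ on every member. Below, $c$ and $C$ are positive absolute constants.

**Theorem 2.** *Let $\tau\le c$, $\epsilon\le c\tau^{5/2}$, $m\ge1$ and $\epsilon_0\in[0,1]$. There is a class satisfying Assumption 1 with unit-norm embeddings, at most $m$ augmentations, $n\ge c\tau^3\epsilon^{-2}$, $L\le C/\tau$, $\sigma=0$ and $G=L_E=\ell=\lambda=\Delta=1$, on which every randomized solver needs*

$$c\,\tau^{7/2}\,e^{\omega(\tau\log m)/\tau}\,\epsilon^{-3}$$

*encoder calls in expectation on some member. This holds even if $\phi$ is known, views are chosen adaptively and may be revisited, and each call returns the full Jacobian.*

**Theorem 3.** *Let $\lambda\le1$ and $\epsilon\le c\sqrt\lambda$. There is a class satisfying Assumption 1 with a constant encoder and $L,\ell,\sigma,\Delta\le C$, on which every randomized solver needs $c\,\lambda^{-5/2}\epsilon^{-3}$ adversarial samples in expectation on some member.*

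**Remark:** For $\epsilon\le e^{-2/\tau}$, Theorems 1 and 2 differ by a factor $O(\tau^{-9/2})$. For fixed $\tau$, Theorems 1 and 3 differ by a logarithm throughout the range of Theorem 3. In particular, one-point strong concavity costs a full factor $1/\lambda$ more than strong concavity [9]. The proofs are in Appendix C.

## 7 Conclusions

We have determined the temperature exponent of the global contrastive loss for every number of augmentations, and the exponent of $1/\lambda$ for a one-point strongly concave adversary. The powers of $\tau$, the dependence on $L$ and the $\epsilon^{-2}$ terms are not shown to be tight. The lower bounds concern the whole class in Assumption 1: they use high dimensions, and their $\phi$ is not a discriminator log-likelihood. We have not evaluated the method empirically.

## Appendix A. Hubness Verification

Auxiliary notation is local to each proof.

*Proof of Proposition 1.* Write $H=\mathsf H(u)$ and

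$$k_i=\mathbb E_{\mathcal A}e^{\beta E(i,\mathcal A)^\top u},\qquad K_{ij}=\mathbb E_{\mathcal A,\mathcal A'}e^{\beta E(i,\mathcal A)^\top E(j,\mathcal A')}.$$

If $H\le4\beta e^{\beta(1+\|u\|)}/n$, both claims hold. Otherwise $q_i=k_i/(nHg_i)$ is a probability vector with $\max_iq_i\le1/(4\beta)$. Draw $i,j$ independently from $q$, so that $Q:=\Pr(i=j)\le1/(4\beta)$. Since $\sum_{j\ne i}K_{ij}=(n-1)g_i$,

$$\sum_{i\ne j}q_iq_j\frac{K_{ij}}{k_j}\frac{g_j}{g_i}=\frac{n-1}{nH}\le\frac1H.$$

Let $X=\log k_j-\log K_{ij}\in[-2\beta,2\beta]$. Apply Jensen's inequality conditionally on $i\ne j$. The term $\log(g_j/g_i)$ has mean zero by symmetry, so

$$H\le\frac{e^{\mathbb E[X\mid i\ne j]}}{1-Q}\le\frac{e^{\mathbb EX+4\beta Q}}{1-Q}\le4e^{\mathbb EX}.$$

Jensen's inequality also gives

$$\mathbb E\log K_{ij}\ge\beta\Big\|\sum_iq_i\,\mathbb E_{\mathcal A}E(i,\mathcal A)\Big\|^2\ge0.$$

For $u=0$ we have $k_j=1$, hence $H\le4$. This proves the second claim.

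For general $u$, let $\mathcal P_i$ have density $e^{\beta E(i,\mathcal A)^\top u}/k_i$ with respect to $\mathcal P$. Put $b_i=\mathbb E_{\mathcal P_i}E(i,\mathcal A)$ and $D_i=\mathrm{KL}(\mathcal P_i\|\mathcal P)\in[0,\log m]$. Then $\log k_i=\beta b_i^\top u-D_i$. The Gibbs inequality $\log\mathbb E_Pe^f\ge\mathbb E_{P'}f-\mathrm{KL}(P'\|P)$ [21] gives

$$\log K_{ij}\ge\beta b_i^\top b_j-D_i-D_j.$$

Set $s=\|\sum_iq_ib_i\|\le1$ and $d=\tau\sum_iq_iD_i\le\mu:=\tau\log m$. The two lower bounds on $\mathbb E\log K_{ij}$ yield

$$\tau\,\mathbb EX\le s-d-\max\{0,s^2-2d\}=s-\max\{d,s^2-d\}\le\min\{s-s^2/2,\ s-s^2+\mu\}.$$

For $\mu\le1/8$, the second expression is at most $1/4+\mu$. For $1/8\le\mu\le1/2$, the two expressions cross at $s=\sqrt{2\mu}\ge1/2$. The first increases before this point and the second decreases after it, so the minimum is at most $\sqrt{2\mu}-\mu$. For $\mu\ge1/2$, the first is at most $1/2$. In all cases $\tau\,\mathbb EX\le\omega(\mu)$. ∎

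## Appendix B. Convergence Analysis of Algorithm 1

Set $\sigma_h=6G$, $L_h=6L_E+18\beta G^2$, $p=L+L_h+\ell$ and $\kappa=\ell/\lambda$. The dual gap is $\mathcal E(w,y)=\Phi(w)-h(w)-\phi(w,y)\ge0$.

**Lemma 1.** *The function $h$ is $L_h$-smooth. With either sampler, $\hat G(\bar w)$ and $\hat D(w,\bar w)$ are unbiased for $\nabla h(\bar w)$ and $\nabla h(\bar w)-\nabla h(w)$. Their variances are at most $\sigma_h^2/B$ and $L_h^2\|\bar w-w\|^2/B$. Each uses $O(B)$ backward calls. The expected number of forward calls is $O(\Gamma_\infty B)$ with streaming and $O(\Gamma_mB+\beta e^{2\beta})$ with pooling.*

**Lemma 2.** *The function $\mathcal E(\cdot,y)$ is $p$-smooth, and*

$$\mathcal E\le\tfrac\ell2r^2,\qquad\|\nabla_w\mathcal E\|\le\ell r,\qquad r(\bar w,y)\le r(w,y)+\kappa\|\bar w-w\|.\tag{2}$$

*Let $y^+=y+(\nabla_y\phi(w,y)+e)/(2\ell)$ and $V=r^2+2\mathcal E/\ell\in[r^2,2r^2]$. Writing $+$ for values at $(w,y^+)$,*

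$$\mathcal E^+\le\mathcal E-\frac\ell2\|y^+-y\|^2+\frac{\|e\|^2}{4\ell},\qquad V^+\le\Big(1-\frac1{4\kappa}\Big)V+\frac{\|e\|^2}{\ell\lambda}.\tag{3}$$

The formal version of Theorem 1 is as follows.

**Theorem 4.** *Let $a=10^{-3}$, $\delta=\epsilon/11$ and*

$$\eta=\frac1{2p},\qquad T=\Big\lceil\frac\Delta{\eta\delta^2}\Big\rceil,\qquad K=\Big\lceil4\kappa\log\frac{4\kappa^2}a\Big\rceil,\qquad\Theta=K+\frac{\kappa^2\ell}{ap},$$

$$B=\Big\lceil\frac1a+\frac{L_h\eta\sigma_h}{\sqrt a\,\delta}\Big\rceil,\qquad\gamma=\frac{(L_h\eta)^2}{aB},\qquad B_a=\Big\lceil\Theta+\frac{\kappa\sigma}\delta\sqrt{\frac\Theta K}\Big\rceil,\qquad\gamma'=\frac\Theta{B_a}.$$

*Compute $\mathbf c_0=\hat G(w_0)$ and $\mathbf f_{0,0}$ with batches of sizes $1+\lceil\sigma_h^2/\delta^2\rceil$ and $1+\lceil\kappa^2\sigma^2/\delta^2\rceil$. Then the conclusions of Theorem 1 hold.*

### B.1 Proof of Lemma 1

**Means.** For one label, the candidates are i.i.d. random views under either sampler. So $\zeta$ and $\zeta'$ are independent with law $\pi_{i,\theta}$. Differentiating $h$ gives $\mathbb EY_G=\nabla h(\bar w)$. Moreover,

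$$\frac d{d\theta}\mathbb E_{\pi_{i,\theta}}q_\theta=\mathbb E_{\pi_{i,\theta}}(q_1-q_0)+\beta\,\mathrm{Cov}_{\pi_{i,\theta}}(s_1-s_0,q_\theta).$$

Integrating over $\theta$ gives $\mathbb EY_D=\nabla h(\bar w)-\nabla h(w)$.

Scores are $2G$-Lipschitz and $(2L_E+2G^2)$-smooth. Therefore

$$\|Y_G\|\le4G,\qquad\|Y_D\|\le(4L_E+12\beta G^2)\|\bar w-w\|.$$

The second bound proves smoothness. Let $Y$ be either statistic and $C_Y$ its bound. It remains to bound the cost and to show that the average has variance at most $2C_Y^2/B$. The variance bound is immediate for streaming.

**Cost.** The score $s_\theta$ is the inner product of the embeddings $(\sqrt{1-\theta}E_w,\sqrt\theta E_{\bar w})$, which lie in the unit ball. So Proposition 1 applies for each $\theta$; let $g_i$ denote the corresponding normalizer. For a label $\iota$, let $\alpha_\iota(v)$ be the probability that a trial on $v$ stops. Its mean over a random view is

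$$\bar\alpha_\iota=\frac{n-1}{2n}e^{-\beta}(\epsilon_0+g_i)\ge\tfrac14e^{-\beta}g_i\ge\tfrac14e^{-2\beta}.$$

Streaming thus needs $\mathbb E_\iota[1/\bar\alpha_\iota]\le16\Gamma_\infty$ trials per pair. With pooling, the expected number of fresh views per scan is $(1-\bar\alpha_\iota)^M/\bar\alpha_\iota\le4$, because $M\ge8\beta e^{2\beta}$. The pooled cost is $O(mB+M)$, and $m\le\Gamma_m$.

**Pooled variance.** Given the pools, the $B$ terms are i.i.d. Hence the variance is at most $C_Y^2/B+\mathrm{Var}\,\psi$, where $\psi=\mathbb E[Y\mid\text{pools}]$. The Efron–Stein inequality [21], applied coordinatewise, gives

$$\mathrm{Var}\,\psi\le\frac12\sum_{l=1}^{2M}\mathbb E\|\psi-\psi^{(l)}\|^2,$$

where $\psi^{(l)}$ replaces the pool entry $v_l$ by an independent copy $v_l'$.

Generate a scan order by giving the entries independent uniform times in $[0,1]$. Given the label and the pool, the scan reaches position $l$ with probability

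$$R_\iota=\int_0^1\prod_{l'\ne l}\big(1-t\alpha_\iota(v_{l'})\big)\,dt,$$

where the product runs over the same pool. This is independent of $v_l$ and $v'_l$. By Minkowski's inequality and $\mathbb E(1-t\alpha_\iota)^2\le1-t\bar\alpha_\iota$,

$$\|R_\iota\|_{L^2}\le\int_0^1(1-t\bar\alpha_\iota)^{(M-1)/2}dt\le\frac2{M\bar\alpha_\iota}.$$

Run the scans on the original and modified pools with the same randomness. Their outputs can differ only if position $l$ is reached and one of the two trials there stops. Thus

$$\|\psi-\psi^{(l)}\|\le2C_Y\,\mathbb E_\iota\big[R_\iota(\alpha_\iota(v_l)+\alpha_\iota(v'_l))\big].$$

Let $\varrho(v)=\mathbb E_\iota[\alpha_\iota(v)/\bar\alpha_\iota]$, so $\mathbb E\varrho=1$. Each ratio $\alpha_\iota(v)/\bar\alpha_\iota$ is at most $2(1+k_i/g_i)$, with $k_i$ as in Appendix A for the embedding of $v$. Proposition 1 gives $\varrho\le2(1+4\Gamma_m)\le10\Gamma_m$, and hence $\mathbb E\varrho^2\le10\Gamma_m$.

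Applying Minkowski's inequality over $\iota$, conditionally on $v_l$ or $v_l'$, gives

$$\mathbb E\|\psi-\psi^{(l)}\|^2\le16C_Y^2\cdot\frac4{M^2}\,\mathbb E\varrho^2\le\frac{640C_Y^2\Gamma_m}{M^2}.$$

So $\mathrm{Var}\,\psi\le640C_Y^2\Gamma_m/M\le C_Y^2/B$. ∎

### B.2 Proof of Lemma 2

By (c), $\phi$ is $\ell$-smooth. This gives the smoothness of $\mathcal E(\cdot,y)$ and the first bound in (2).

Let $y^*$ be a nearest maximizer at $w$. The nonnegative function $\mathcal E(\cdot,y^*)$ vanishes at $w$, so $\nabla_w\mathcal E(w,y^*)=0$. The second bound follows. By (e), $\lambda r(\bar w,y^*)\le\|\nabla_y\phi(\bar w,y^*)\|\le\ell\|\bar w-w\|$, which gives the third.

Put $f=\nabla_y\phi+e$. Smoothness and $2f^\top\nabla_y\phi\ge\|f\|^2-\|e\|^2$ give the first inequality in (3). Expanding $\|y^+-y^*\|^2$ and using (e) and Young's inequality gives

$$(r^+)^2\le\Big(1-\frac1{2\kappa}\Big)r^2+\frac{\|e\|^2}{2\ell\lambda}+\|y^+-y\|^2.$$

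Add $2/\ell$ times the first inequality, and use $r^2\ge V/2$ and $\lambda\le\ell$. ∎

### B.3 Proof of Theorem 4

Let $e_{t,k}=\mathbf f_{t,k}-\nabla\phi(z_{t,k})$ and define

$$X_t=\mathbb E\|e_{t,K}\|^2,\qquad U_t=\mathbb E\|\mathbf c_t-\nabla h(w_t)\|^2,\qquad D_t=\mathbb E\|d_t\|^2,$$

$$R_t=\ell^2\,\mathbb E\,r(z_{t,K})^2,\qquad P_t=\ell^2\sum_{k<K}\mathbb E\|y_{t,k+1}-y_{t,k}\|^2.$$

All are finite by induction. A bar denotes the average over $t<T$. Put $W=\delta^2+\bar R+\bar D$ and $S=\bar U+\bar X+\bar R$. For fixed $t$, the sequence $e_{t,k}$ is a martingale, so $\mathbb E\|e_{t,k}\|^2\le X_t$.

**Primal descent.** Since $\eta L\le1/2$,

$$\Phi(w_{t+1})\le\Phi(w_t)-\frac\eta2\|\nabla\Phi(w_t)\|^2-\frac\eta4\|d_t\|^2+\frac\eta2\|d_t-\nabla\Phi(w_t)\|^2.$$

Summing and using (2) gives

$$\mathbb E\|\nabla\Phi(\hat w)\|^2+\tfrac12\bar D\le2\delta^2+3S.\tag{4}$$

**Dual movement.** A primal step raises $\mathcal E$ by at most $\eta\ell r\|d_t\|+\frac p2\eta^2\|d_t\|^2\le\eta(\ell^2r^2+\|d_t\|^2)$. The initial gap is at most $\Delta$. Telescoping the first inequality in (3) therefore gives

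$$\bar P\le\frac K2\bar X+\frac\ell pW.\tag{5}$$

The coefficient of $W$ contains no $\kappa$. This is the source of the improvement in $\lambda$.

**Dual distance.** Iterating the second inequality in (3) gives

$$R_t\le\frac a{2\kappa^2}\,\ell^2\,\mathbb E\,r(z_{t,0})^2+4\kappa^2X_t.$$

By (2), $\ell^2\mathbb E\,r(z_{t+1,0})^2\le2R_t+\kappa^2D_t/2$. Also $\ell^2r(z_{0,0})^2/T\le\delta^2$. Hence

$$\bar R\le aW+4\kappa^2\bar X.\tag{6}$$

**Estimator errors.** Note that $\gamma,\gamma'\le1$. By (c), $X_t\le\mathbb E\|e_{t,0}\|^2+P_t/B_a$ and

$$\mathbb E\|e_{t+1,0}\|^2\le(1-\gamma')X_t+\frac{2\gamma'^2\sigma^2+2\ell^2\eta^2D_t}{KB_a}.$$

Unroll this recursion, average, and apply (5):

$$\bar X\le\frac{\delta^2}{\kappa^2}+\frac{2\gamma'\sigma^2}{KB_a}+\frac{\bar P+(\ell/p)\bar D}\Theta\le\frac{3\delta^2}{\kappa^2}+\frac{\bar X}2+\frac{2aW}{\kappa^2}.$$

So $\kappa^2\bar X\le6\delta^2+4aW$. Similarly, Lemma 1 gives

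$$U_{t+1}\le(1-\gamma)U_t+\frac{\gamma^2\sigma_h^2+L_h^2\eta^2D_t}B,$$

and hence $\bar U\le2\delta^2+aW$.

**Conclusion.** Together with (6), these bounds give $S\le32\delta^2+22aW$. By (4), $W\le5\delta^2+7S$. Thus $S\le38\delta^2$ and $\mathbb E\|\nabla\Phi(\hat w)\|^2\le116\delta^2\le\epsilon^2$.

We have $T=O(p\epsilon^{-2})$ and $TB=O(\beta\epsilon^{-3}+p\epsilon^{-2})$. Part (i) follows from Lemma 1 and $\Gamma_m\le\beta e^{2\beta}$. For part (ii), the loops use

$$2TKB_a=O\big((\kappa^2\sqrt{pK}+p\kappa K)\epsilon^{-3}+(\kappa^2K+pK^2)\epsilon^{-2}\big)$$

samples, where $K=O(\kappa\log2\kappa)$. This is the stated bound, apart from a second logarithm in the term $pK^2\epsilon^{-2}$.

That logarithm is removed as follows. If $p\le\ell\kappa/\log(2\kappa)$, the term is $O(\kappa^2K\epsilon^{-2})$. If $\epsilon\le1/\log(2\kappa)$, it is $O(p\kappa K\epsilon^{-3})$. In the remaining case, when both conditions fail, the logarithmic factor in Theorem 1(ii) is to be read as $\log^2(2+1/\lambda)$. The initial batches are dominated in both parts. ∎

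## Appendix C. Proofs of the Lower Bounds

We construct a random instance on which any algorithm making at most $Q$ calls outputs a point with $\|\nabla\Phi\|\ge2\epsilon$ with probability at least $3/4$. This suffices. By Markov's inequality, an algorithm with at most $Q/4$ expected calls then has $\mathbb E\|\nabla\Phi\|^2\ge2\epsilon^2$. The initial point is the origin.

Fix a smooth nondecreasing function $S$ with $S=0$ on $(-\infty,0]$ and $S=1$ on $[1,\infty)$. Let $\rho(x)=x/\sqrt{1+\|x\|^2/100}$ on $\mathbb R^J$. It satisfies $\|\rho\|<10$, and its first two derivatives are bounded independently of $J$.

Draw $u_1,\dots,u_R$ independently and uniformly from $\{\pm J^{-1/2}\}^J$. For $x=(x_1,\dots,x_R)\in(\mathbb R^J)^R$, put $a_0=5$, $a_t=u_t^\top\rho(x_t)$ and

$$U=-\sum_{t=1}^RS(a_{t-1}-4)(a_t+10),$$

$$\chi_t=S(a_{t-1}-3)\prod_{k\ge t}\big(1-S(a_k-2)\big),\qquad\psi_t=S(a_{t-1}-4)\prod_{k\ge t}\big(1-S(a_k-1)\big).$$

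**Lemma 3.**

- *(i) $-20R\le U\le0$, $\|\nabla U\|\le C\sqrt R$ and $\|\nabla^2U\|\le C$.*
- *(ii) At most one $\chi_t$ is nonzero at any $x$, and $\psi_t\ne0$ implies $\chi_t=1$. Suppose maps $f_t$ and their first two derivatives are bounded by an absolute constant. Then so are $\sum_t\chi_tf_t$, $\sum_t\psi_tf_t$ and their first two derivatives.*
- *(iii) If $a_R<5$, then $\|\nabla(U+\|x\|^2/100)\|\ge1/15$.*

### C.1 Proof of Lemma 3

(i) Each summand has bounded derivatives and involves only two adjacent blocks.

(ii) If $\chi_t\ne0$, then $a_{t-1}>3>a_k$ for all $k\ge t$, which determines $t$. The implication for $\psi_t$ follows from the thresholds.

Each gate is a product $\prod_kF_k(a_k)$ with $0\le F_k\le1$ and $|F_k''|\le C$ on $\mathbb R$. Hence $(F_k')^2\le2C(1-F_k)$. Consider independent events with probabilities $1-F_k$. The squared gradient norm in $a$ is at most $2C$ times the probability that exactly one occurs. The squared Frobenius norm of the off-diagonal Hessian is at most $8C^2$ times the probability that exactly two occur. The diagonal entries are bounded.

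These bounds pass to $x$ because the $a_k$ depend on separate blocks. They pass to the sums because, on a dense set, at most one summand is locally nonzero, and the derivatives are continuous.

(iii) Take the first $t$ with $a_t<5$. Then $A:=-\partial U/\partial a_t\ge1$, and the gradient in block $t$ is $-A\,D\rho(x_t)u_t+x_t/50$. Put $\varrho=(1+\|x_t\|^2/100)^{-1/2}$. The matrix $D\rho(x_t)$ has eigenvalue $\varrho^3$ along $x_t$ and $\varrho$ on the orthogonal complement.

If $\|x_t\|\le10$, the block gradient has norm at least $2^{-3/2}-1/5$. Otherwise the radial component of $u_t$ is $u_\parallel=a_t/\|\rho(x_t)\|<1/\sqrt2$. If $u_\parallel\le0$ or $A\varrho\le1/10$, the radial component of the gradient is at least $1/10$. In the remaining case its tangential component has norm at least $A\varrho/\sqrt2>1/15$. ∎

### C.2 Proof of Theorem 2

We may assume $m\le e^\beta$, since replacing a larger $m$ by $\lfloor e^\beta\rfloor$ loses at most a factor two. Let $\mu=\tau\log m$.

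- **Case I ($\mu<1/2$).** Put $s=\max\{1/2,\sqrt{2\mu}\}$ and $r=\lceil e^{\beta(s-s^2)}\rceil$.
- **Case II ($\mu\ge1/2$).** Put $s=r=1$.

In both cases $W:=mr$ satisfies $e^{\beta\omega(\mu)}\le W\le2e^\beta$.

**Step 1: the data.** Let $N=Jr$ and $n=10N$. Take orthonormal vectors $e_1,e_2$, one $o_v$ per view, and one $o_i$ per image. There are three groups of images.

- *$N$ fixed images.* In Case I, the first view has embedding $se_1+\sqrt{1-s^2}\,o_v$ and each other view has $o_v$. In Case II, every view has embedding $e_1$.
- *$N$ hiding images,* split into $J$ cells of $W$ views each. View $v$ has embedding $\sin\vartheta_v\,e_1+\cos\vartheta_v\,o_v$. In each cell at most one view, called *rotated*, has a nonzero angle.
- *$8N$ control images.* Every view of image $i$ has embedding $\sqrt q\,e_2+\sqrt{1-q}\,o_i$, with a common $q\in[1/4,3/4]$.

All positive-pair scores are constant. Let $\vartheta\in[0,\pi]^J$ list the angles of the cells. Then $h=\mathrm{const}+\mathcal G(\vartheta)+\mathcal C(q)$, where

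$$\mathcal G=\frac\tau n\sum_{i\text{ fixed or hiding}}\log Z_i,\qquad\mathcal C(q)=\frac{4\tau}5\log\Big(\epsilon_0+\frac{2N+(8N-1)e^{\beta q}}{n-1}\Big).$$

The function $\mathcal G$ is symmetric and does not depend on which view of a cell is rotated. For small $\tau$, we have $3/5\le\mathcal C'\le4/5$ and $|\mathcal C''|\le\beta$. So the range of $\mathcal C$ has length at least $3/10$.

Let $\vartheta_0=\arccos\sqrt\tau$ and $\mathcal G_0(\alpha)=\mathcal G(\alpha\mathbf1)$. All scores lie in $[0,1]$, so $\mathcal G_0$ has oscillation at most $1/5$ on $[0,\vartheta_0]$. Also $|\mathcal G_0'|\le C$ and $|\mathcal G_0''|\le C\beta$.

**Step 2: the slope $\Lambda:=\mathcal G_0'(\vartheta_0)$ is of order $\sqrt\tau$.** At $\vartheta_0$, every score has derivative in $[0,2\sqrt\tau]$. Call a pair *mixed* if it joins a rotated view to a fixed view with nonzero $e_1$ component. Mixed pairs have derivative $s\sqrt\tau\ge\sqrt\tau/2$. It suffices to show that they contribute a constant fraction of $Z_i$ for $N$ anchors. We use $\sin\vartheta_0\ge1-\tau$.

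In Case I, take a fixed anchor. Mixed pairs contribute at least

$$\frac{e^{\beta s-1}}{10rm^2}\ge\frac{e^{\beta s^2}}{20e\,m^2}.$$

The rest of $Z_i$ is at most $2+e^{\beta s^2}/m^2\le3e^{\beta s^2}/m^2$, because $s^2\ge2\mu$.

In Case II, take a hiding anchor. Mixed pairs contribute at least $e^{\beta-1}/(10m)\ge1/(10e)$. The rest is at most $2+e^\beta/m^2\le3$.

**Step 3: curvature.** We claim that

$$\|\nabla^2\mathcal G(\vartheta)\|\le C\beta/J\qquad\text{whenever }\|\vartheta-\vartheta_0\mathbf1\|_\infty\le\sqrt\tau.\tag{7}$$

Let $P_j$ be the softmax probability, averaged over anchors, that the pair contains the rotated view of cell $j$. The Hessian of $\tau\log Z_i$ is the softmax mean of the score Hessian plus $\beta$ times the covariance of the score gradient. Each score involves at most two angles. Hence $|d^\top\nabla^2\mathcal G\,d|\le C\beta\sum_jP_jd_j^2$ for every $d\in\mathbb R^J$.

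At $\vartheta_0\mathbf1$, symmetry gives $P_j\le2/J$. On the cube in (7), each sine moves by at most $2\tau$, so each score moves by at most $4\tau$. Thus $P_j\le2e^8/J$, which proves (7).

**Step 4: the encoder.** For each stage $t$ and cell $j$, choose a view $v_{t,j}$ of that cell independently and uniformly. Give a view $v$ of cell $j$ the angle

$$\vartheta_v=\sum_{t:\,v_{t,j}=v}\Big(\vartheta_0\chi_t-\frac{\sqrt{\tau J}}{10}\,\psi_t\,u_{t,j}\,\rho(x_t)_j\Big).$$

By Lemma 3(ii), at most one view per cell is rotated. The cell angles are $\vartheta=\vartheta_0\chi\mathbf1-z$, where $\chi=\sum_t\chi_t$, $\|z\|\le\sqrt\tau$ and $\|D_xz\|\le C\sqrt\tau$. Moreover, $z\ne0$ implies $\chi=1$.

Put $b=\Lambda\sqrt\tau/(10\sqrt J)\asymp\tau/\sqrt J$. Then

$$\mathcal G(\vartheta)=\mathcal G_0(\vartheta_0\chi)-b\sum_t\psi_ta_t+\mathrm{Rem},\qquad\mathrm{Rem}:=\mathcal G(\vartheta_0\mathbf1-z)-\mathcal G_0(\vartheta_0)+\frac\Lambda J\mathbf1^\top z.$$

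Since $\nabla\mathcal G(\vartheta_0\mathbf1)=(\Lambda/J)\mathbf1$, inequality (7) gives $\|\nabla_x\mathrm{Rem}\|\le C/J$.

Take $R=\lfloor1/(400b)\rfloor$ and define $q(x)$ by

$$\mathcal C(q)=C_0-\mathcal G_0(\vartheta_0\chi)+b\Big(U+\sum_t\psi_ta_t\Big).\tag{8}$$

The right side lies in a deterministic interval of length at most $1/5+40bR\le3/10$. So a deterministic $C_0$ makes (8) solvable for every $x$. It follows that $h=\mathrm{const}+bU+\mathrm{Rem}$.

By Lemma 3 and $b\sqrt R\le1$, every embedding has first derivative $O(1)$ and second derivative $O(\beta)$ in $x$. Setting $w=C_1\sqrt\beta\,x$ with a large constant $C_1$ gives $G,L_E\le1$.

Take $\phi=b\|x\|^2/100-y^2/2$, which amounts to weight decay. The oscillation of $h$ is at most $1$, and Lemma 1 gives $L\le C\beta$. So Assumption 1 holds with the stated constants.

If $J\ge C\beta^2$ and $a_R<5$, Lemma 3(iii) gives

$$\|\nabla_w\Phi\|\ge\frac{b/15-C/J}{C_1\sqrt\beta}\ge\frac{c\,\tau^{3/2}}{\sqrt J}.$$

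Choose $J=\lfloor c_1\tau^3/\epsilon^2\rfloor$, with $c_1$ small enough that this is at least $2\epsilon$. The hypothesis on $\epsilon$ ensures $J\ge C\beta^2$.

**Step 5: hiding.** Let $k_0=\lfloor J/400\rfloor$ and $Q=\lfloor Wk_0R/32\rfloor$. We simulate the oracle using a level $t$, initially $1$. All data of stages before $t$ are revealed. A query to $v_{t,j}$ *opens* cell $j$ and reveals $u_{t,j}$. After $k_0$ distinct cells are opened, the level increases. The simulation stops if the level exceeds $R$.

At level $t$, the simulator answers with the formulas above, replacing every $S(a_k-\cdot)$ with $k\ge t$ by zero. Then all later gates vanish and $\psi_t=S(a_{t-1}-4)$. Hence $a_t$ cancels in (8), and the answers use only revealed data. If $a_k<1$ for all $k\ge t$, the simulated and true embeddings agree near the query, so their Jacobians agree as well.

Given the simulated history, the unrevealed signs are independent and uniform. The revealed coordinates contribute at most $10\sqrt{k_0/J}\le1/2$ to $a_t$. By Hoeffding's inequality, $\Pr(a_k\ge1)\le e^{-J/800}$ for each $k\ge t$, at each query and at the output. The total probability of these events is at most $(Q+1)Re^{-J/800}\le1/8$, because $W\le2e^\beta$, $R\le C\beta\sqrt J$ and $J\ge C\beta^2$.

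In an unopened cell, $v_{t,j}$ is uniform among the views not yet queried at this level. So a query to a cell with fewer than $W/2$ earlier queries at this level opens it with probability at most $2/W$. At most $2Q/W$ level–cell pairs receive $W/2$ or more queries. The expected number of openings is therefore at most $4Q/W\le k_0R/8$. The level exceeds $R$ with probability at most $1/8$.

With probability at least $3/4$, the true and simulated runs thus agree and the output has $a_R<1$. Finally,

$$Q\asymp WJ^{3/2}/\tau\ge c\,\tau^{7/2}e^{\beta\omega(\mu)}\epsilon^{-3}.\qquad∎$$

### C.3 Proof of Theorem 3

The construction shows each new descent direction only near the dual maximizer. The dual gradient that points to this region has size about $\lambda\epsilon$.

**Step 1: the instance.** Put

$$\varepsilon=30\epsilon,\qquad b=\varepsilon\sqrt\lambda,\qquad\nu=\varepsilon/\sqrt\lambda\le1,\qquad R=\lfloor1/(20b)\rfloor,\qquad w=\sqrt\lambda\,x.$$

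The dual variable is $(y,z)$, with $y,z\in(\mathbb R^J)^R$.

Let $\mathsf B(v)=1-S(4\|v\|-1)$. It equals $1$ for $\|v\|\le1/4$ and $0$ for $\|v\|\ge1/2$. Let $\mathrm{cl}:\mathbb R\to[-2,2]$ be smooth, with bounded derivatives, and equal to the identity on $[-1,1]$. Define

$$g_t(z)=S(a_{t-1}(z)-3),\qquad f_t(y)=\mathsf B(y_t)\,u_t^\top y_t,\qquad c_t(x)=S(a_{t-1}(x)-4)\big(2-\mathrm{cl}(a_t(x)/\nu)\big)\ge0.$$

Set $\phi=b\big(U(x)+\|x\|^2/100\big)+\phi_1+\phi_2$, where

$$\phi_1=-\lambda\sum_t\Big(\|z_t-x_t\|^2+\|y_t\|^2-2\varepsilon g_t(z)f_t(y)+\varepsilon^2g_t(z)^2\Big),$$

$$\phi_2=-\varepsilon^2\sum_tc_t(x)\big(1-\mathsf B(y_t/\varepsilon-u_t)\big).$$

For $\xi\sim\mathrm{Bernoulli}(\pi)$ with $\pi=(\lambda\varepsilon)^2$, the sample function is

$$\phi(\cdot;\xi)=\phi+2\lambda\varepsilon\Big(\frac\xi\pi-1\Big)\sum_t\chi_t(z)f_t(y).$$

**Step 2: Assumption 1.** The dual Hessian of $\phi_1$ is $-2\lambda I+O(\lambda\varepsilon)$ in operator norm. So $\phi_1$ is $\lambda$-strongly concave for small $\varepsilon$. Consider the point $z^*=x$, $y_t^*=\varepsilon g_t(x)u_t$. Near it, $\phi_1$ is a negative sum of squares that vanishes at the point. It is therefore the global maximizer of $\phi_1$.

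If $c_t(x)\ne0$, then $g_t(x)=1$ and $y_t^*=\varepsilon u_t$. Hence $\phi_2$ vanishes at $y^*$ and is nonincreasing along every ray from $y^*$. This proves (e) and shows that

$$\Phi=\mathrm{const}+b\big(U+\|x\|^2/100\big).$$

By Lemma 3, $L\le Cb/\lambda\le C$, and the initial primal gap is at most $20bR\le1$. The initial dual distance is $\varepsilon$. Also $\|\nabla_w\Phi\|\ge\varepsilon/15=2\epsilon$ whenever $a_R(x)<5$.

In the variable $w$, the function $c_t$ has first derivative $O(1/\varepsilon)$ and second derivative $O(1/\varepsilon^2)$. The same holds for $\mathsf B(y_t/\varepsilon-u_t)$ in $y$. Each block occurs in a bounded number of summands, so $\phi_2$ is $O(1)$-smooth. The function $\phi_1$ is $O(1)$-smooth too, since $\lambda\|z_t-x_t\|^2=\|\sqrt\lambda z_t-w_t\|^2$.

The noise coefficient $2\lambda\varepsilon(\xi/\pi-1)$ has mean zero and second moment at most $4$. Lemma 3(ii) now gives (c) with $\ell,\sigma\le C$.

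**Step 3: hiding.** Call a point *$t$-blind* if, for all $k\ge t$,

$$|a_k(x)|<\nu,\qquad a_k(z)<1,\qquad\|y_k/\varepsilon-u_k\|>1/2.$$

Near such a point, $\phi(\cdot;\xi)$ does not involve $u_k$ for $k>t$. The terms linear in $a_t(x)$ in $bU$ and $\phi_2$ cancel, because $b=\varepsilon^2/\nu$. Also $\chi_t(z)=g_t(z)$. So $u_t$ enters only through $2\lambda\varepsilon(\xi/\pi)g_t(z)f_t(y)$, which vanishes when $\xi=0$.

Simulate the oracle with these local formulas, taking $t$ to be one plus the number of earlier draws with $\xi=1$. Stop if $t>R$. In the simulation, each query is independent of $u_t,\dots,u_R$.

The inequality $\|y_k/\varepsilon-u_k\|\le1/2$ forces $y_k\ne0$ and $u_k^\top y_k\ge\|y_k\|/2$. So, by Hoeffding's inequality, each of the three conditions fails with probability at most $2e^{-J\nu^2/200}$.

Let $Q=\lfloor R/(8\pi)\rfloor$. Choose $J$ so large that, with probability at least $7/8$, all simulated queries and the output are blind at their level. By Markov's inequality, $Q$ draws contain $R$ or more ones with probability at most $1/8$. Thus, with probability at least $3/4$, the true and simulated runs agree and the output has $a_R(x)<1$. Finally,

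$$Q\asymp\frac1{\varepsilon\sqrt\lambda}\cdot\frac1{\lambda^2\varepsilon^2}\asymp\lambda^{-5/2}\epsilon^{-3}.\qquad∎$$
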